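# The Four-Point Cones of the Monge Property: A Dichotomy for the Asymmetric Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

*Abstract:* The Monge inequalities that avoid the main diagonal of a matrix fall into six families. Selecting any of these families and of their reverses gives 4096 systems, each of which defines a cone of cost matrices. For a given numbering of the cities, we determine the complexity of the asymmetric traveling salesman problem on all these cones. The problem is polynomially solvable if the system contains one of sixteen explicit subsystems, and strongly NP-hard otherwise. In particular, either of the two two-arc conditions among Demidenko's four conditions (1979) suffices on its own for an $O(n^7)$ algorithm.

*Key Words:* Traveling salesman problem, Monge matrix, Demidenko conditions, four-point condition, cone, computational complexity.

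## 1 Introduction

A matrix $C=(c_{pq})$ has the *Monge property* if $c_{pq}+c_{rs}\le c_{ps}+c_{rq}$ whenever $p<r$ and $q<s$. The *traveling salesman problem* (TSP) asks for a cyclic permutation $\tau$ of the cities $1,\dots,n$, called a *tour*, that minimizes $\sum_p c_{p\tau(p)}$. No tour uses a diagonal entry. The Monge inequalities without diagonal entries form six families, where $i<j<k<l$ ranges over all quadruples of cities:

$$
\begin{aligned}
U^+:&\quad c_{ik}+c_{jl}\le c_{il}+c_{jk}, &\qquad L^+:&\quad c_{ki}+c_{lj}\le c_{kj}+c_{li},\\
D^+:&\quad c_{ij}+c_{lk}\le c_{ik}+c_{lj}, & E^+:&\quad c_{ji}+c_{kl}\le c_{jl}+c_{ki},\\
V^+:&\quad c_{ij}+c_{kl}\le c_{il}+c_{kj}, & W^+:&\quad c_{ji}+c_{lk}\le c_{jk}+c_{li}.
\end{aligned}
$$

The families with $\ge$ in place of $\le$ are denoted by $U^-,\dots,W^-$. A *system* $\Sigma$ is any set of these twelve *four-point conditions*. TSP($\Sigma$) is the TSP on the rational, not necessarily symmetric, matrices that satisfy $\Sigma$ in the given numbering.

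Rudolf and Woeginger [16] found the extremal rays of the cone of nonnegative Monge matrices. They suggested studying in the same spirit the other cones from the Soviet literature on the TSP. The best known of these is due to Demidenko [8] (see also [3, 11]). It is defined by $D^+$, $E^+$ and two further conditions that compare triples of arcs, and it always admits an optimal pyramidal tour. Enomoto, Oda and Ota [9] and Oda [15] gave other asymmetric systems, which lead to slightly larger families of tours. For symmetric matrices the twelve conditions collapse to six, whose complexity was settled by Deineko, Klinz, Tiskin and Woeginger [5]. We know of no corresponding classification for asymmetric matrices.

In this paper we determine which parts of the Monge property make the TSP easy. Call the following sixteen systems *basic*:

- (a) $D^+$; $\;E^+$
- (b) $V^+W^+$
- (c) $U^-V^+$; $\;L^-W^+$
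- (d) $U^-L^-$
- (e) $U^+V^-L^-$; $\;L^+W^-U^-$
- (f) $U^+V^-L^+W^-$
- (g) $D^-E^-U^+L^+$; $\;D^-E^-U^+L^-$; $\;D^-E^-U^-L^+$
- (h) $U^+U^-$; $\;L^+L^-$; $\;V^+V^-$; $\;W^+W^-$

We prove that TSP($\Sigma$) is polynomially solvable if $\Sigma$ contains a basic system, and strongly NP-hard otherwise (Theorem 5.3).

By case (a), three of Demidenko's four conditions can be dropped without losing polynomial solvability. The cone of $D^+$ arises by cutting the Monge rays of [16] into single rows. Case (b) is an asymmetric form of Van der Veen's class [17] and is close to the work of Oda [15]. Case (d) extends the relaxed Kalmanson case of [5], and (g) extends Kalmanson's case of longest tours [13]. Case (h) reduces to a theorem of Lawler [14].

## 2 The Cones and Their Optimal Tours

An arc $(p,q)$ has *tail* $p$ and *head* $q$. It is *forward* if $p<q$ and *backward* if $p>q$. Intervals are intervals of integers. For $0\le x\le n$, the *cut* $x$ separates $[1,x]$ from $(x,n]$. A tour has equally many forward and backward arcs across $x$, and we denote this number by $h(x)$. Thus $h(0)=h(n)=0$ and $|h(x+1)-h(x)|\le1$. All constants hidden in $O(1)$ are absolute.

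*Observation 2.1: The complexity of* TSP($\Sigma$) *does not change if $U,V$ are interchanged with $L,W$, or if $D$ is interchanged with $E$.*

*Proof:* Reversing the numbering performs the first interchange. Transposing $C$ performs both. □

*Observation 2.2: For each of the systems (a)–(g) we may assume that all its inequalities are strict.*

*Proof:* In each of these systems the conditions among $D,E,V,W$ have a common sign $\sigma$. Take the matrix with entries $2n^2\sigma|p-q|\pm(p-q)^2$, using the sign of $U$ above the diagonal and the sign of $L$ below it. Unspecified signs are arbitrary. The matrix $(|p-q|)$ satisfies $U,L$ with equality and the other four Monge conditions with slack at least 2. Hence our matrix satisfies the system strictly. Adding a sufficiently small multiple of it to $C$ creates no new optimal tours. □

To *exchange* arcs $(p,q)$ and $(r,s)$ is to replace them by $(p,s)$ and $(r,q)$. This splits a cycle that contains both arcs, and merges two cycles that contain one each. A pair of arcs on four distinct cities is *improving* if its exchange lowers the cost. For an optimal tour $\tau$, let $G$ be the graph whose vertices are the arcs of $\tau$, two arcs being adjacent if they share a city or form an improving pair.

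*Lemma 2.3: The graph $G$ is outerplanar. In particular, it has no $K_4$ minor, and if $X,Y$ are disjoint sets of arcs that are completely joined in $G$, then $\min(|X|,|Y|)\le2$.*

*Proof:* Place the arcs on a circle in the order of the tour. Arcs that share a city are neighbors on the circle, so only improving pairs can give crossing chords. Suppose that two of them cross. Exchanging the first pair gives two subtours, each containing one arc of the second pair. Exchanging the second pair then gives a cheaper tour, a contradiction. □

A tour has *width at most $w$* if $[1,n]$ can be split recursively into two parts, down to single cities, so that every set $S$ that occurs has two properties: $S$ is a union of at most $w$ intervals, and at most $w$ arcs of the tour have exactly one end in $S$. If $h$ is bounded, then so is the width, since we may split off the cities one by one from the right.

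*Lemma 2.4: For fixed $w\ge2$, one can find in polynomial time a tour that is at least as cheap as every tour of width at most $w$.*

*Proof:* Use dynamic programming. A state consists of a union $S$ of at most $w$ intervals and at most $w$ ordered pairs of cities. It stores a cover of $S$ by disjoint directed paths with these first and last cities. To compute it, try all splits of $S$ into two such sets, all states of the two parts, and all ways of linking their paths by arcs between the parts. Keep the cheapest result that has the required ends and no cycle. For $S=[1,n]$ require a single cycle instead. There are $n^{O(w)}$ choices in all, and every tour of width at most $w$ is assembled by such steps. □

## 3 A Single Demidenko Condition

*Lemma 3.1: A matrix satisfies $D^+$ if and only if, after suitable constants have been added to its columns, every row is nondecreasing away from the diagonal on each side.*

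*Proof:* For each $q<n$, condition $D^+$ provides a number $t_q$ with
$$c_{l,q+1}-c_{lq}\le t_q\le c_{i,q+1}-c_{iq}\qquad\text{for all } i<q,\ l>q+1 .$$
Subtract $t_1+\dots+t_{q-1}$ from column $q$. Conversely, monotone rows give $c_{ij}\le c_{ik}$ and $c_{lk}\le c_{lj}$, and column constants do not affect $D^+$. □

So, apart from constants on columns and half-rows, the cone of $D^+$ is generated by 0-1 matrices whose ones fill a final piece of one row above the diagonal, or an initial piece of one row below it. These are single rows of the extremal rays $R^{(ij)}$ and $L^{(ij)}$ of [16].

Say that a permutation $\sigma$ *shortens* $\tau$ if, for every $p$, the city $\sigma(p)$ equals $\tau(p)$ or lies strictly between $p$ and $\tau(p)$. This is a partial order. A tour is *minimal* if no other tour shortens it. By Lemma 3.1, some minimal tour is optimal under $D^+$. Minimal tours need not be pyramidal, as $\langle1,3,2,4\rangle$ shows. A *unit arc* is an arc $(p,p\pm1)$.

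*Lemma 3.2: Let a minimal tour contain arcs $(i,k)$ and $(l,j)$ with $i<j<k<l$. Then one of the two subtours obtained by exchanging them occupies an interval.*

*Proof:* Suppose not. Color the cities by their subtour, and divide $[1,n]$ into maximal monochromatic intervals, called runs. Each color has at least two runs. Hence for each run we can choose an arc of its subtour that enters it from another run.

The chosen arc comes from the right for the first run and from the left for the last run. So there are consecutive runs $X<Y$ such that the arc $(l',j')$ chosen for $X$ comes from the right and the arc $(i',k')$ chosen for $Y$ comes from the left. Because of the colors, $l'$ lies to the right of $Y$ and $i'$ lies to the left of $X$. Thus $i'<j'<k'<l'$.

Exchanging these two arcs merges the subtours. Both exchanges strictly shorten the permutation, which contradicts minimality. □

*Lemma 3.3: Every minimal tour contains a unit arc.*

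*Proof:* Let $\tau$ be a counterexample. Call $u$ *critical* if $u$ is entered from the right and $u+1$ from the left. As there are no unit arcs, Lemma 3.2 applies to these two entering arcs. One of the resulting subtours follows $\tau$ from $u$ to the predecessor of $u+1$. The other follows $\tau$ from $u+1$ to the predecessor of $u$. Both have at least two cities.

City 1 is entered from the right and city $n$ from the left, so a critical city exists. Consequently some proper subinterval $J$ of $[1,n]$ with $|J|\ge2$ is the city set of a subpath of $\tau$. Choose $J$ inclusion-minimal.

Suppose that $u$ is critical and $u,u+1\in J$. Then one of the two subtours occupies a proper subset $Q$ of $J$. By the choice of $J$, the set $Q$ is not an interval. By Lemma 3.2 its complement is one. This forces $1,n\in Q\subset J$, a contradiction.

Hence the cities of $J$ that are entered from the left are all smaller than those entered from the right. If both kinds occurred, then both $\min J$ and $\max J$ would be entered from outside $J$, which is impossible for a subpath. So all arcs inside $J$ have the same direction, and they are therefore unit arcs. □

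*Theorem 3.4:* TSP($D^+$) *and* TSP($E^+$) *can be solved in $O(n^7)$ time.*

*Proof:* Contract a unit arc of a minimal tour to a single city. The new tour is again minimal, since any tour that shortens it expands to a tour that shortens the original one. By Lemma 3.3 we can continue until two cities remain. Thus a minimal tour is built from single cities by repeatedly concatenating two paths that occupy adjacent intervals, and finally closing the path.

In the recursion of Lemma 2.4, a state is now an interval with a first and a last city. There are $O(n^4)$ states. Each needs $O(n^3)$ choices of a splitting point and a linking arc. Condition $E^+$ follows by Observation 2.1. □

Tours built in this way correspond to the twisted sequences of Aurenhammer [1]. Optimization over those was studied in [6].

## 4 The Other Polynomial Cases

In Lemmas 4.1–4.5, $\tau$ is an optimal tour and the assumed conditions hold strictly. The first lemma is related to the connection between treewidth and complete minors of crossing graphs in [12].

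*Lemma 4.1: Assume $U^-$. Let $x\le y$ and $\mu=\min_{x\le z\le y}h(z)$. Then at least $\mu-3$ forward arcs cross both $x$ and $y$. Hence at most $h(x)+h(y)-2\mu+6$ forward arcs have exactly one end in $(x,y]$. Under $L^-$ the same holds for backward arcs.*

*Proof:* Otherwise every cut in $[x,y]$ is crossed by at least four forward arcs that do not cross both $x$ and $y$. Sweep from $x$ to $y$, keeping four distinct such arcs across the current cut and replacing an arc only when it ends. This gives four disjoint sets of arcs, each of which covers all cuts in $[x,y]$. Make each cover inclusion-minimal.

Two forward arcs $(p,q)$ and $(p',q')$ with $p<p'\le q<q'$ are adjacent in $G$: they share a city, or they are improving by $U^-$. Successive arcs of a minimal cover are in this position, so each cover is connected in $G$.

Now take two of the covers, and let $e$ be a longest arc in their union. There are neighboring cuts in $[x,y]$ of which $e$ crosses exactly one. The cover not containing $e$ has an arc $e'$ across the other one. Since $e'$ is not longer than $e$, the two arcs are in the position above, in one order or the other. So any two covers are adjacent, and $G$ has a $K_4$ minor. This contradicts Lemma 2.3.

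An arc has exactly one end in $(x,y]$ if and only if it crosses exactly one of $x$ and $y$. This gives the second claim, and the last follows by symmetry. □

*Lemma 4.2: Under each of the systems (b), (c) and (d), the tour $\tau$ has width $O(1)$.*

*Proof:* (b) Let $i<j<x<k<l$. Adding $V^+$ for $(i,j,x,k)$ and $W^+$ for $(j,x,k,l)$ gives the strict inequality $D^+$ for $(i,j,k,l)$. By transposition, $E^+$ holds strictly for this quadruple too.

Consider a forward and a backward arc across the cut $x$, neither of which contains the city $x$. They share a city, or they form the right-hand side of $D^+$, $E^+$, $V^+$ or $W^+$ for a quadruple with $j<x<k$. So they are adjacent in $G$, and Lemma 2.3 gives $h(x)-1\le2$.

(c) By symmetry assume $U^-V^+$. Let $h(z)>6$, and let $[x,y]$ be the maximal interval of cuts around $z$ on which $h\ge6$. Then $h(x)=h(y)=6$, and by Lemma 4.1 three forward arcs cross both $x$ and $y$. By $V^+$, every backward arc inside $(x,y]$ forms an improving pair with each of them. So there are at most two such backward arcs. Every other backward arc across $z$ crosses $x$ or $y$. Hence $h(z)\le14$.

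(d) Call $(x,y]$ good if $h(z)\ge\max(h(x),h(y))$ for all $x<z<y$. The interval $(0,n]$ is good. Splitting a good interval at an interior cut with smallest $h$ gives two good intervals. Since $h$ changes by at most one per step, a good interval satisfies $|h(x)-h(y)|\le1$. By Lemma 4.1, at most seven arcs of each direction have exactly one end in it. So the width is at most 14. □

Call the forward arcs of $\tau$ *concentrated* if some cut is crossed by all but at most five of them, and likewise for the backward arcs. Call $\tau$ *sorted* if the heads of its backward arcs form a union of $O(1)$ intervals, and so do their tails.

*Lemma 4.3:*

(i) *Under $V^-$ the forward arcs are concentrated. Under $W^-$ the backward arcs are concentrated.*

(ii) *Under $V^-W^-$ the tour is sorted.*

(iii) *Under $D^-E^-$ the tour is sorted, and its forward arcs or its backward arcs are concentrated.*

*Proof:* Let $\lambda(z)$ and $\rho(z)$ count the forward arcs inside $[1,z]$ and inside $(z,n]$. Suppose that $\min(\lambda(z),\rho(z))\le2$ for all $z$. Since $\lambda$ grows by at most one per step, the first $z$ with $\rho(z)\le2$ has $\lambda(z)\le3$. So the forward arcs are concentrated.

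(i) Under $V^-$, two forward arcs on opposite sides of a cut are improving. By Lemma 2.3 the supposition above holds. The case of $W^-$ is symmetric.

(ii) Let the forward arcs be concentrated at $z$ and the backward arcs at $z'$. There are at most ten exceptional arcs. If $z<z'$, every city in $(z,z']$ is the tail of one of them. If $z'<z$, every city in $(z',z]$ is the head of one of them. So $|z-z'|\le10$. Up to $O(1)$ cities, the backward heads are therefore $[1,z]$ and the backward tails are $(z,n]$.

(iii) By $D^-$ and $E^-$, a forward and a backward arc on opposite sides of a cut are improving. By Lemma 2.3, no three forward heads lie to the left of three backward heads, and no three backward tails lie to the left of three forward tails. So the backward heads form at most five intervals, and so do the backward tails.

If the forward arcs are not concentrated, some cut has three of them on each side. Then at most two backward arcs lie on each side of this cut, so the backward arcs are concentrated. □

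*Lemma 4.4: Assume $U^+L^-$. If the forward arcs are concentrated, then $\tau$ has width $O(1)$.*

*Proof:* Let $z$ be the cut in question and let $m=h(z)$. Call the forward arcs across $z$ the main arcs. Let $a_1<\dots<a_m$ be their tails and $b_1<\dots<b_m$ their heads.

We maintain two intervals $I=(x,x']$ and $J=(y',y]$, starting with $I=(0,z]$ and $J=(z,n]$. To their four ends we attach the counters
$$t_1=|\{r:a_r\le x\}|,\quad t_2=|\{r:a_r>x'\}|,\quad t_3=|\{r:b_r\le y'\}|,\quad t_4=|\{r:b_r>y\}| .$$
Repeatedly split one city off $I\cup J$, at an end whose counter is smallest among the ends of nonempty intervals. The counters differ by at most one until an interval becomes empty. At that moment its two counters add up to $m$. The sum of the other two never exceeds $m$. So the counters always differ by at most two. It remains to show that only $O(1)$ arcs have exactly one end in $I\cup J$.

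For any $t$, the main arcs $(a_r,b_s)$ with $r\le t<s$ are as many as those with $s\le t<r$. Each arc of the second kind is nested in each arc of the first kind, so by $U^+$ and Lemma 2.3 there are at most two of each. Now $I$ contains the $a_r$ with $t_1<r\le m-t_2$, and $J$ contains the $b_s$ with $t_3<s\le m-t_4$. Hence only $O(1)$ forward arcs have exactly one end in $I\cup J$.

Let $h_0$ count the main arcs across a cut. This function is unimodal, and $0\le h-h_0\le5$. Its values at $x,y,x',y'$ are $t_1,\ t_4,\ m-t_2,\ m-t_3$. By Lemma 4.1, only $O(1)$ backward arcs have exactly one end in $(x,y]$, and the same holds for $(x',y']$. Since $I\cup J=(x,y]\setminus(x',y']$, the claim follows. □

The remaining tours are handled by Gilmore–Gomory subtour patching (see [11]). Dynamic programming over tree-shaped patching graphs appears in [4].

*Lemma 4.5: Assume $U^+$ and one of $L^+,L^-$. If $\tau$ is sorted and its backward arcs are concentrated, then an optimal tour can be found in polynomial time.*

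*Proof:* We guess the cut $z$, the at most five backward arcs that do not cross it (the *fixed* arcs), and the sets $T_2\subseteq(z,n]$ and $H_2\subseteq[1,z]$ of tails and heads of the other backward arcs. These data determine the sets $T_1$ and $H_1$ of tails and heads of the forward arcs. All four sets are unions of $O(1)$ intervals, so there are polynomially many guesses.

Call an arc *admissible* if it is fixed, or leads from $T_2$ to $H_2$, or leads forward from $T_1$ to $H_1$. It suffices to find, for each guess, a cheapest tour of admissible arcs.

*Step 1: a Monge matrix.* Let $\varphi$ be the permutation that contains the fixed arcs, maps $T_1$ increasingly onto $H_1$, and maps $T_2$ onto $H_2$, increasingly under $L^+$ and decreasingly under $L^-$. If any bijection $T_1\to H_1$ consists of forward arcs, then the increasing one does. So we may discard the guess unless all arcs of $\varphi$ are admissible.

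List the cities as $r_1,\dots,r_n$: first $T_1$ in increasing order, then $T_2$ in increasing order, then the fixed tails. Put $m_{st}=c_{r_s\varphi(r_t)}$ if this arc is admissible, and $m_{st}=\infty$ otherwise. Then
$$m_{st}+m_{s't'}\le m_{st'}+m_{s't}\qquad\text{for } s<s',\ t<t' . \tag{1}$$
Indeed, if the right-hand side is finite, then $r_s,r_{s'},r_t,r_{t'}$ all lie in $T_1$ or all lie in $T_2$. In the first case $r_s<r_{s'}<\varphi(r_t)<\varphi(r_{t'})$, and (1) is $U^+$. In the second case (1) is the assumed condition $L^\pm$.

*Step 2: patching.* Identify $s$ with $r_s$. We seek a permutation $\psi$ that minimizes $\sum_s m_{s\psi(s)}$ subject to $\varphi\psi$ being a tour. Let $P$ be the multigraph on the cycles of $\varphi$ that has, for each $s<n$, an edge $e_s$ between the cycles containing $r_s$ and $r_{s+1}$. If $\{e_s:s\in S\}$ is a spanning tree, then multiplying $\varphi$ by the transpositions $(s,s+1)$, $s\in S$, in any order gives a tour.

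Some optimal $\psi$ is such a product. To see this, write an optimal $\psi$ as a reduced word in adjacent transpositions. The corresponding edges connect $P$, since $\varphi\psi$ is a tour. Select a subword that uses each edge of a spanning tree once. By the subword property of the Bruhat order [2, Theorem 2.2.2], its product arises from $\psi$ by successively swapping inverted pairs. By (1), no such swap increases the cost.

Divide $S$ into maximal runs $[s_1,s_2]$ of consecutive integers. Different runs move disjoint sets of indices. The possible products of one run are exactly the pyramidal tours on $[s_1,s_2+1]$, and a cheapest one can be found in quadratic time [11]. Let $w(s_1,s_2)$ be its cost minus $\sum_{s=s_1}^{s_2+1}m_{ss}$. We have to find a spanning tree $S$ that minimizes the sum of $w$ over its maximal runs.

*Step 3: the shape of $P$.* Call a city $p$ regular if, for $\nu=1$ or $\nu=2$, we have $[p-1,p+1]\subseteq T_\nu$ and $[\varphi(p)-1,\varphi(p)+1]\subseteq H_\nu$. All but $O(1)$ cities are regular. The list neighbors of a regular city $p$ are $p\pm1$, and $\varphi$ maps them onto $\varphi(p)\pm1$. So if $p$ and $\varphi(p)$ are both regular, their list neighbors lie in the same set of cycles.

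Hence a cycle without irregular cities has at most two neighbors in $P$, and a cycle with $t\ge1$ irregular cities has at most $4t$. The simple graph underlying $P$ therefore has bounded degree, and its number of edges exceeds its number of vertices by at most $O(1)$. All its spanning trees can be listed in polynomial time.

*Step 4: choosing among parallel edges.* Fix one such tree $F$. Label each edge of $F$ with an index $s$ such that $e_s$ is one of the parallel edges it represents, and with an interval $[s_1,s_2]\subseteq[1,n-1]$ that contains $s$. The intervals are the maximal runs of the chosen indices if and only if the following holds for every chosen $s$ and for $s'=s\pm1$: the index $s'$ is chosen exactly when $s'\in[s_1,s_2]$, and then it carries the same interval.

Since $e_s$ and $e_{s'}$ share a vertex, each of these requirements involves only the edges of $F$ at one vertex. Charge $w(s_1,s_2)$ to the label with $s=s_1$. There are $O(n^3)$ labels per edge and $F$ has bounded degree. So dynamic programming from the leaves of $F$ finds a cheapest consistent labeling in polynomial time. □

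*Theorem 4.6:* TSP($\Sigma$) *is polynomially solvable for every basic system $\Sigma$.*

*Proof:* We use Observations 2.1 and 2.2 throughout. Case (a) is Theorem 3.4. Cases (b)–(d) follow from Lemmas 4.2 and 2.4. Case (e) follows from Lemmas 4.3(i), 4.4 and 2.4. Case (f) follows from Lemmas 4.3 and 4.5.

In case (g) we may assume $U^+$, and we apply Lemma 4.3(iii). If the backward arcs are concentrated, use Lemma 4.5. If the forward arcs are concentrated, use Lemmas 4.4 and 2.4 under $L^-$, and Lemma 4.5 for $C^T$ under $L^+$. The algorithm runs both relevant procedures and returns the best tour found.

For (h) we use Lawler's theorem [14]: the TSP is polynomially solvable if $c_{pq}=0$ for all $p\ge q$. Under $U^+U^-$ we have $c_{pq}=c_{1q}+c_{pn}-c_{1n}$ for all $p<q$. Subtracting row and column constants and transposing leads to Lawler's case.

Finally, $V^+V^-$ implies $U^+U^-$ when $n\ge8$. It suffices to check that for $p+1<q$ the entries $c_{ab}$ with $a\in\{p,p+1\}$ and $b\in\{q,q+1\}$ have the form $u_a+v_b$. The equations $V^+V^-$ give
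$$c_{ab}=\begin{cases}c_{a,q+3}+c_{q+2,b}-c_{q+2,q+3}&\text{if } q\le n-3,\\ c_{a2}+c_{1b}-c_{12}&\text{if } p\ge3,\\ c_{a4}+c_{5b}-c_{54}&\text{if } p\le2,\ q\ge6,\end{cases}$$
and these cases are exhaustive. □

## 5 The Hard Cases and the Classification

For a set $Z$ of $m$ cities, a *$Z$-permutation* is a permutation without fixed points whose backward arcs have exactly the tails $Z$ and the heads $[1,m]$.

*Lemma 5.1: Let $n\ge12m$, and let $Z$ consist of $m$ cities greater than $3n/4$. If $Z=(n-m,n]$, put $\gamma_q=n-q-2m$. Otherwise put $\gamma_q=-2m$ for $q\in Z$ and $\gamma_q=0$ for $q\notin Z$. Let $f(t)=\frac12\max(0,t-n/4)$, and define a matrix $B$ by*
$$b_{pq}=f(q-p),\qquad b_{qp}=p+\gamma_q\qquad(p<q).$$

(i) *$B$ satisfies $U^+$, $L^+$ and $L^-$, and it satisfies $V^+$, $W^-$ and $D^-$ strictly. If $Z=(n-m,n]$, it also satisfies $E^-$ strictly.*

(ii) *Every tour costs at least $\beta=m(m+1)/2+\sum_{q\in Z}\gamma_q$. Equality holds exactly for the $Z$-permutations with no forward arc longer than $n/4$.*

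*Proof:* With either definition, $\gamma_q\ge-2m$ for all $q$, and $\gamma_q\ge0$ for $q\le3n/4$. Moreover, $\gamma_q<-m$ exactly when $q\in Z$.

(i) Convexity of $f$ gives $U^+$, and $L$ holds with equality. Since $f$ is superadditive, the slack in $V^+$ is at least $f(k-j)+j+\gamma_k$. This is positive if $j>2m$ or $k\le3n/4$. Otherwise $f(k-j)\ge n/4-m\ge2m$, and it is positive again.

The slack in $W^-$ is $\gamma_j+k-f(k-j)>\gamma_j+j\ge0$. The slope of $f$ is at most $\frac12$, so the slack in $D^-$ is at least $(k-j)/2$. The slack in $E^-$ is at least $\gamma_j-\gamma_k-(k-j)/2$, which equals $(k-j)/2$ if $Z=(n-m,n]$.

(ii) Forward arcs have nonnegative cost, and cost zero exactly when their length is at most $n/4$. If there are $r$ backward arcs, they cost at least $\sum_{t=1}^r(t+\gamma_{(t)})$, where $\gamma_{(t)}$ is the $t$-th smallest value of $\gamma$. The summands are negative for $t\le m$ and positive for $t>m$. The claim follows. □

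Below, $L^\pm$ stands for one of $L^+,L^-$, chosen arbitrarily. The first reduction follows the known device of forcing a bipartite tour, cf. [7]. The last one is in the spirit of Sarvanov's hardness proof for product matrices (see [11]).

*Lemma 5.2:* TSP($\Sigma$) *is strongly NP-hard for each of the systems*
$$\begin{aligned}&\text{(I)}\ \ L^\pm V^-W^-D^-E^-, &\qquad&\text{(II)}\ \ L^\pm V^+W^-D^-E^-,\\ &\text{(III)}\ \ U^+V^+W^-D^-E^-, &&\text{(IV)}\ \ U^+L^\pm V^+W^-D^- .\end{aligned}$$

*Proof:* For (II)–(IV), let $B$ and $\beta$ be as in Lemma 5.1, with $n$ and $Z$ specified below. For (I), let $n=2m$, $Z=(m,n]$ and $b_{pq}=-|p-q|$. This matrix satisfies $L$ with equality and the other four conditions strictly. A tour costs $-2\sum_xh(x)\ge\beta:=-2\sum_x\min(x,n-x)$, with equality exactly for $Z$-permutations. In all cases, call a tour *tight* if its $B$-cost is $\beta$.

We use the matrix $C=24n^3B+Q$, where $Q$ is an integer matrix with entries of absolute value at most $n^2$ that satisfies the conditions of $\Sigma$ among $U$ and $L$. The entries of $B$ are multiples of $\frac18$. Hence $C$ is integral, has polynomially bounded entries, and satisfies $\Sigma$. For $|\kappa|\le n^3$, a tour has $C$-cost at most $24n^3\beta+\kappa$ if and only if it is tight and has $Q$-cost at most $\kappa$.

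In cases (I), (II) and (IV), give each backward arc $(q,p)$ the $Q$-cost $\pm(q-p)^2$, with the sign of $L$. The unique cheapest bijection $\rho:Z\to[1,m]$ is then the increasing one for $L^+$ and the decreasing one for $L^-$. Let $\kappa$ be its cost. Forward arcs will have nonnegative $Q$-cost. So the question is whether some tight tour consists of $\rho$ and of forward arcs of $Q$-cost zero.

*(I) and (II).* Let $\Gamma$ be a digraph on $[1,m]$. For (II), take $n=12m$ and $Z=(n-m,n]$. Give $Q$-cost 0 to the arcs $(p,p+m)$ with $p\le n-2m$, and to the arcs $(n-2m+u,\ \rho^{-1}(v))$ for all arcs $(u,v)$ of $\Gamma$. All these arcs are shorter than $2m$. Give cost 1 to the other forward arcs. The required tours correspond exactly to the Hamiltonian cycles of $\Gamma$.

*(III).* Take $\Gamma$, $n$ and $Z$ as in (II), and let $\kappa=0$. Give a forward arc $(p,q)$ the $Q$-cost $(q-p-m)^2$, which satisfies $U^+$. Give cost 0 to the backward arcs $(n-m+u,\ v)$ for all arcs $(u,v)$ of $\Gamma$, and cost 1 to the other backward arcs. Again the required tours correspond to the Hamiltonian cycles of $\Gamma$.

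*(IV).* We reduce from the Hamiltonian path problem in cubic graphs, which is NP-complete [10]. Let $\Gamma$ be cubic, and let $m$ be four times its number of edges. If the $t$-th edge is $uv$, label the numbers $4t-3,\dots,4t$ with $u',u,v,v'$, in this order. Let $\pi$ be a permutation of $[1,m]$ whose cycles are the label classes. A *switch* is a transposition $(s,s+1)$ with $s<m$ and $4\nmid s$.

We first construct $n$ and $Z$. Put tokens $1,\dots,m$ into a queue in this order, with token $s$ standing on city $s$. For $q=m+1,m+2,\dots$, move the front token to city $q$, and then either send it to the rear or retire it. Let $Z$ be the set of cities at which tokens retire, and let $n$ be the last of them.

Retire no token up to city $12m^2$. After that, the tokens can be retired in any prescribed order within $m^2$ further steps. Choose the order so that token $s$ retires at $\rho^{-1}(\pi(s))$. This is possible because $\rho$ depends only on the order of $Z$. We have $n\le13m^2$, so Lemma 5.1 applies. The queue is always sorted by current city. Hence the moves form the increasing bijection from $A=[1,n]\setminus Z$ onto $(m,n]$. Each move has length at most $m$.

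Next we define the forward costs. Let $x_1=0$, and let $x_{s+1}-x_s$ be 1 if $(s,s+1)$ is a switch and 2 otherwise. Give a forward arc $(p,q)$ the $Q$-cost
$$\max\bigl(0,\ |x_{\alpha(p)}-x_{\delta(q)}|-1\bigr),\qquad\text{where } \alpha(p)=|A\cap[1,p]|,\quad \delta(q)=\max(1,q-m).$$
This is a convex function of the difference of two nondecreasing sequences, so $U^+$ holds.

A bijection from $A$ onto $(m,n]$ consists of forward arcs of cost zero exactly when it differs from the increasing one by a product $\psi$ of pairwise disjoint switches. Its arcs then have length at most $m+1\le n/4$. Together with $\rho$, it leads from a city $s\le m$ to $m+\psi(s)$, follows token $\psi(s)$, and returns to $\pi(\psi(s))$. So it gives a tour if and only if $\pi\psi$ is a single cycle. It remains to show that such a $\psi$ exists if and only if $\Gamma$ has a Hamiltonian path.

The three switches of an edge $uv$ link the labels $u'u$, $uv$ and $vv'$. If $\pi\psi$ is a single cycle, the switches in $\psi$ connect all labels. The label $v'$ can be linked only to $v$, and such a link excludes the middle switch of that edge. So the middle switches in $\psi$ form a connected spanning subgraph of $\Gamma$ of maximum degree at most two. This subgraph contains a Hamiltonian path.

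Conversely, given a Hamiltonian path, take the middle switches of its edges. For each vertex $v$, also take the switch $vv'$ of one edge at $v$ that is not on the path. These switches are pairwise disjoint and form a spanning tree on the cycles of $\pi$. Hence $\pi\psi$ is a single cycle. □

*Theorem 5.3: (Classification of the four-point cones). Let $\Sigma$ be any set of the twelve conditions $U^\pm,L^\pm,D^\pm,E^\pm,V^\pm,W^\pm$. If $\Sigma$ contains one of the sixteen basic systems (a)–(h), then* TSP($\Sigma$) *is polynomially solvable. Otherwise it is strongly NP-hard.*

*Proof:* The first part is Theorem 4.6. Let $\Sigma$ contain no basic system. It suffices to show that, up to the symmetries of Observation 2.1, $\Sigma$ is a subset of one of (I)–(IV). By (a), $\Sigma$ contains neither $D^+$ nor $E^+$. By (h), each of $U,L,V,W$ occurs with at most one sign. By (b) we may assume $W^+\notin\Sigma$.

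(Case 1). $V^+\in\Sigma$. By (c), $\Sigma$ is a subset of $U^+L^\pm V^+W^-D^-E^-$. By (g), it omits one of $U^+$, $L^\pm$, $E^-$, $D^-$. Accordingly it is contained in (II), in (III), in (IV), or in (IV) with $D$ and $E$ interchanged.

(Case 2). $V^+\notin\Sigma$, and $U$ or $L$ does not occur. Up to symmetry, $\Sigma$ is contained in (I).

(Case 3). $V^+\notin\Sigma$, and both $U$ and $L$ occur. By (d) and (g) we may assume $E^-\notin\Sigma$. By (d), (e) and (f), the system cannot contain one of $U^-$, $U^+V^-$ together with one of $L^-$, $L^+W^-$. So, up to symmetry, $U^+\in\Sigma$ and $V^-\notin\Sigma$. Then $\Sigma$ is contained in (IV). □

## 6 Conclusion

We classified the asymmetric TSP on all cones that are defined by the six off-diagonal families of Monge inequalities and their reverses. Negating $C$ reverses every condition, so the maximization problem is classified as well. Unless P = NP, the only conditions that give a polynomial case on their own are $D^+$ and $E^+$.

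Three questions remain. The exponents in Section 4 are large, and we made no attempt to reduce them. We assumed throughout that the numbering of the cities is given, and it would be useful to recognize the matrices that satisfy $D^+$ after a renumbering. Finally, conditions that compare three or more arcs, such as Demidenko's other two, lie outside our classification.

## References

[1] Aurenhammer F (1988) On-line sorting of twisted sequences in linear time. BIT 28:194–204

[2] Björner A, Brenti F (2005) Combinatorics of Coxeter groups. Springer, New York

[3] Burkard RE, Deineko VG, van Dal R, van der Veen JAA, Woeginger GJ (1998) Well-solvable special cases of the traveling salesman problem: A survey. SIAM Review 40:496–546

[4] Burkard RE, Deineko VG, Woeginger GJ (1998) The travelling salesman problem on permuted Monge matrices. Journal of Combinatorial Optimization 2:333–350

[5] Deineko VG, Klinz B, Tiskin A, Woeginger GJ (2014) Four-point conditions for the TSP: The complete complexity classification. Discrete Optimization 14:147–159

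[6] Deineko VG, Woeginger GJ (2000) A study of exponential neighborhoods for the travelling salesman problem and for the quadratic assignment problem. Mathematical Programming 87:519–542

[7] Deineko VG, Woeginger GJ (2000) The maximum travelling salesman problem on symmetric Demidenko matrices. Discrete Applied Mathematics 99:413–425

[8] Demidenko VM (1979) The traveling salesman problem with asymmetric matrices (in Russian). Izv Akad Nauk BSSR Ser Fiz-Mat Nauk 1:29–35

[9] Enomoto H, Oda Y, Ota K (1998) Pyramidal tours with step-backs and the asymmetric traveling salesman problem. Discrete Applied Mathematics 87:57–65

[10] Garey MR, Johnson DS (1979) Computers and intractability. Freeman, San Francisco

[11] Gilmore PC, Lawler EL, Shmoys DB (1985) Well-solved special cases. In: Lawler EL, Lenstra JK, Rinnooy Kan AHG, Shmoys DB (eds) The traveling salesman problem. Wiley, Chichester, 87–143

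[12] Hickingbotham R, Illingworth F, Mohar B, Wood DR (2022) Treewidth, circle graphs and circular drawings. arXiv:2212.11436

[13] Kalmanson K (1975) Edgeconvex circuits and the traveling salesman problem. Canadian Journal of Mathematics 27:1000–1010

[14] Lawler EL (1971) A solvable case of the traveling salesman problem. Mathematical Programming 1:267–269

[15] Oda Y (2001) An asymmetric analogue of van der Veen conditions and the traveling salesman problem. Discrete Applied Mathematics 109:279–292

[16] Rudolf R, Woeginger GJ (1995) The cone of Monge matrices: Extremal rays and applications. ZOR – Mathematical Methods of Operations Research 42:161–168

[17] van der Veen JAA (1994) A new class of pyramidally solvable symmetric traveling salesman problems. SIAM Journal on Discrete Mathematics 7:585–592
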